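# The sharp convergence rate of a nonmonotone smoothing-type algorithm for regular systems of equalities and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence rate of the smoothing-type algorithm of Zhang and Huang. We consider regular coercive systems with a locally Lipschitz Jacobian, which include the strongly monotone ones with such a Jacobian. On these systems the iterates converge and the residual is $o(1/k)$. This rate cannot be improved for any admissible choice of the parameters, even for a strongly monotone system of one equality and one inequality. For certain parameter ranges and a small initial smoothing parameter, slow convergence also occurs on a quadratic system, from an open set of starting points. These results do not conflict with the published superlinear convergence theorem, whose hypotheses are shown to be unsatisfiable.

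*MSC:* 90C33; 65K05; 65H10

*Keywords:* System of equalities and inequalities; Smoothing-type algorithm; Nonmonotone line search; Sublinear convergence; Lower bound

## 1. Introduction

Smoothing-type algorithms apply a damped Newton method to a smooth approximation of a nonsmooth equation. In a widely used form, the smoothing parameter is treated as an unknown [1], often together with a regularization parameter [2]. Huang, Zhang and Wu [3] developed a smoothing-type algorithm for inequalities. Zhang and Huang [4] combined it with the nonmonotone line search of [5] and extended it to the system

$$
f_i(x)\le 0\quad(i=1,\dots,m),\qquad f_i(x)=0\quad(i=m+1,\dots,n), \tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Other smoothing methods for such systems can be found in [6,7].

Newton methods that solve a linearized system of inequalities at each step converge quadratically under regularity conditions [8,9]. Superlinear or quadratic convergence is also asserted in [4]. However, no function satisfies the hypotheses of the convergence theorems of [4] (Proposition 2.1 below). To our knowledge, no valid rate is known for this algorithm when $m\ge1$.

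In this paper, we find that rate. There are three main results.

- If $f'$ is locally Lipschitz, $f'(x)+\mu I$ is invertible for all $x$ and all $\mu\ge0$, and a coercivity condition holds, then the iterates converge to a solution and the residual is $o(1/k)$ (Theorem 3.1).
- For every admissible choice of the parameters, monotone or nonmonotone, $o(1/k)$ is optimal. There is a strongly monotone system in two variables, with a Lipschitz Jacobian, whose constraint violation is at least $1/(k\log^3k)$ for all large $k$. It can also be made to exceed any prescribed $o(1/k)$ sequence infinitely often (Theorem 4.1).
- Consider the system $x_1\le b$, $x_2+x_1^2=0$ with a suitable large $b$ and a small initial smoothing parameter. For explicit ranges of the line search parameters, an open set of starting points gives either permanently tiny steps or a sublinear rate. The exponent of that rate can be arbitrarily close to $1$ (Theorem 5.1).

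The slowdown is caused by inactive inequalities. The Newton step changes their slacks in proportion to $\bar\mu/\mu$, where $\mu$ is the smoothing parameter and $\bar\mu$ is its target. This ratio can be much larger than the residual, and the curvature of $f$ then forces a short step. Short steps can in turn keep the ratio large.

The rejection of steps through curvature is familiar from the Maratos effect [10]. In Section 4 we prescribe the iterates first and interpolate a function afterwards, a technique used for unconstrained minimization by Cartis, Gould and Toint [11].

Section 2 recalls the algorithm and examines the hypotheses of [4]. Sections 3 and 4 prove the upper and the lower bound. Section 5 treats the quadratic example, and Section 6 contains final remarks.

We use the following notation. The Euclidean norm is $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that are independent of the iteration index and may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$. The iteration index is dropped when no confusion can arise.

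## 2. The algorithm and its basic properties

For $\mu\ge0$ and $s\in\mathbb R$, let

$$
\phi(\mu,s):=\begin{cases}s&\text{if } s\ge\mu,\\ (\mu+s)^2/(4\mu)&\text{if }|s|<\mu,\\ 0&\text{if } s\le-\mu.\end{cases}
$$

For $z=(\mu,x,s)\in\mathbb R_+\times\mathbb R^n\times\mathbb R^m$, the reformulation in [4] is

$$
H(z):=\begin{pmatrix}\mu\\ f(x)+\mu x-(s,0)\\ \big(\phi(\mu,s_i)+\mu s_i\big)_{i=1}^m\end{pmatrix},\qquad \Psi(z):=\|H(z)\|^2 .
$$

If $H(z)=0$, then $x$ solves (1.1). We write $\Psi_k:=\Psi(z^k)$ and $e^0:=(1,0,\dots,0)$.

**Algorithm 2.1** ([4, Algorithm 3.1]).

*Step 0.* Choose $\delta,\tau\in(0,1)$, $\sigma\in(0,1/2)$, $\eta\in[0,1)$ and $\beta>0$ with $\gamma:=\tau\beta<1$. Choose any $(x^0,s^0)$. Set $\mu_0:=\beta$, $R_0:=\Psi_0$, $Q_0:=1$ and $k:=0$.

*Step 1.* Set $\bar\mu_k:=\gamma\min\{1,\Psi_0,\dots,\Psi_k\}$ and solve

$$
H'(z^k)\Delta z^k=-H(z^k)+\bar\mu_ke^0. \tag{2.1}
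$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$
\Psi(z^k+\alpha\Delta z^k)\le[1-2\sigma(1-\gamma)\alpha]R_k. \tag{2.2}
$$

*Step 3.* Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$. Choose $\eta_k\in[0,\eta]$, and set

$$
Q_{k+1}:=\eta_kQ_k+1,\qquad R_{k+1}:=(\eta_kQ_kR_k+\Psi_{k+1})/Q_{k+1}.
$$

Increase $k$ and return to Step 1.

**Remark 2.1.** (i) Our $\bar\mu_k$ is $\beta\theta(z^k)$ in [4]. Formula (3.3) there updates $\theta(z^{k+1})$ with $\Psi(z^k)$ instead of $\Psi(z^{k+1})$. We regard this as a misprint, because the proofs in [4] use $\theta(z^k)\le\tau\Psi(z^k)$.

(ii) Suppose that $f'(x)+\mu I$ is invertible for all $x$ and all $\mu>0$. By [4, Remark 3.1 and Theorem 3.1], the algorithm is well defined, and

$$
0<\bar\mu_k\le\mu_{k+1}\le\mu_k,\qquad \bar\mu_k\le\gamma\|H(z^k)\|,\qquad \Psi_k\le R_k .
$$

Since $Q_k\le1/(1-\eta)$, Steps 2 and 3 give

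$$
R_{k+1}\le[1-2\sigma(1-\gamma)(1-\eta)\alpha_k]R_k, \tag{2.3}
$$

$$
R_{k+1}-\Psi_{k+1}\le\eta(R_k-\Psi_{k+1}). \tag{2.4}
$$

The first row of (2.1) gives $\Delta\mu=\bar\mu-\mu$. The row belonging to a single slack $s$ is

$$
(\phi_s+\mu)\Delta s=-(\phi+\mu s)+(s+\phi_\mu)(\mu-\bar\mu), \tag{2.5}
$$

where subscripts denote partial derivatives. This row does not involve $f$.

**Lemma 2.1.** *Let $0<\bar\mu\le\mu$, $\Delta\mu=\bar\mu-\mu$ and $s\in\mathbb R$, and let $\Delta s$ solve (2.5).*

(i) *If $s\le-\mu$, then $\Delta s=-(\bar\mu/\mu)s$. If $|s|\le\mu$, then $|s+\Delta s|\le\mu$. If $s\ge\mu$, then $0\le s+\Delta s\le s$. In particular, a step of length $\alpha\in[0,1]$ does not increase $\max\{|s|,\mu\}$.*

(ii) *For $\alpha\in[0,1]$, the value of $\phi(\mu,s)+\mu s$ after the step differs from $(1-\alpha)(\phi(\mu,s)+\mu s)$ by at most $C\alpha^2\mu(1+|\Delta s|)$, where $C$ is an absolute constant.*

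**Proof.** Since $\phi=\mu\phi_\mu+s\phi_s$, equation (2.5) is equivalent to

$$
(\phi_s+\mu)(s+\Delta s)=(\mu-\bar\mu)s-\bar\mu\phi_\mu .
$$

This gives (i) for $|s|\ge\mu$. For $|s|\le\mu$ we have $0\le\phi_\mu\le\phi_s$, so $|s+\Delta s|\le(\mu-\bar\mu)+\bar\mu=\mu$.

The difference in (ii) is $\alpha^2\Delta\mu\Delta s$ plus the linearization error of $\phi$. We bound the latter in three cases.

- If $\alpha\le1/2$ and $|s|\ge2\mu$, then $\phi$ is linear along the step.
- If $\alpha\le1/2$ and $|s|<2\mu$, then $|\Delta s|\le2\mu$ and the smoothing parameter stays at least $\mu/2$. Along the step, $\phi$ is $C^1$ and piecewise $C^2$, with second derivative between $0$ and $(|\Delta s|+|\Delta\mu|)^2/\mu\le9\mu$.
- If $\alpha>1/2$, it suffices to show that the error is $O(\mu)$. For $|s|<\mu$, all its terms are $O(\mu)$. For $|s|\ge\mu$, the slack does not change sign, and we use $0\le\phi(\mu,s)-\max\{s,0\}\le\mu/4$. □

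We now examine the hypotheses of [4]. Its global convergence theorem assumes the following.

**(H1)** $f'(x)+\mu I$ is invertible for all $x$ and all $\mu>0$.

**(H2)** Whenever $\|x^k\|\to\infty$ and $\mu_k\ge0$ is bounded, some index $i$ satisfies $\limsup_k(f_i(x^k)+\mu_kx_i^k)=+\infty$ or $\limsup_k\mu_k(f_i(x^k)+\mu_kx_i^k)=-\infty$.

Its local theorem assumes in addition that every matrix in the generalized Jacobian $\partial H(z^*)$ is nonsingular.

**Proposition 2.1.** *No continuously differentiable $f$ satisfies both* (H1) *and* (H2). *Moreover, if $m\ge1$ and $H(z^*)=0$, then $\partial H(z^*)$ contains a singular matrix.*

**Proof.** Apply (H2) with $\mu_k=(1+\|x^k\|)^{-1}(1+\|f(x^k)\|)^{-1}$. The second alternative is impossible, so $\max_if_i(x)\to+\infty$ as $\|x\|\to\infty$. Take a ball about $0$ on whose boundary $\max_if_i>\max_if_i(0)$. For small $\mu>0$, the function $\max_i(f_i(x)+\mu x_i)$ attains its minimum over this ball at an interior point. By (H1), the map $x\mapsto f(x)+\mu x$ is open, so all its components can be decreased near that point. This is a contradiction.

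For the second assertion, note that $s^*\le0$. Evaluate $H'$ at $(\mu,x^*,s)$ with $s_i=s_i^*-2\mu$, and let $\mu\downarrow0$. In the limit, each of the last $m$ rows is a multiple of the first row. □

## 3. Global convergence and an upper bound on the rate

We replace these hypotheses by the following one.

**Assumption 3.1.** The Jacobian $f'$ is locally Lipschitz, $f'(x)+\mu I$ is invertible for all $x$ and all $\mu\ge0$, and

$$
\min_{0\le\mu\le\beta}\|f(x)+\mu x\|\to\infty\quad\text{as }\|x\|\to\infty .
$$

Every strongly monotone $f$ with a locally Lipschitz Jacobian satisfies Assumption 3.1.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Then the whole sequence $\{z^k\}$ converges to a zero of $H$, and*

$$
\sum_{k=0}^\infty\|H(z^k)\|<\infty,\qquad \|H(z^k)\|=o(1/k).
$$

**Proof.** Put $\rho_k:=\|H(z^k)\|\le\sqrt{R_0}$. The proof has two parts.

*Part 1. A lower bound on the step size.* The slacks are bounded by Lemma 2.1(i). Hence $f(x^k)+\mu_kx^k$ is bounded. By Assumption 3.1, so are $x^k$ and $(f'(x^k)+\mu_kI)^{-1}$. Define the bounded sequence

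$$
D_k:=\sum_{i:\ s_i^k<-\mu_k}|\Delta s_i^k| .
$$

For the remaining indices, Lemma 2.1(i) gives $|\Delta s_i^k|\le2\rho_k$. It follows from (2.1) that $\|\Delta z^k\|\le C(\rho_k+D_k)$. By Taylor's theorem and Lemma 2.1(ii), for $\alpha\in[0,1]$,

$$
\|H(z^k+\alpha\Delta z^k)\|\le[1-(1-\gamma)\alpha]\rho_k+C\alpha^2(\rho_k+D_k^2).
$$

Thus (2.2) holds whenever $C\alpha(\rho_k+D_k^2)\le(1-2\sigma)(1-\gamma)\rho_k$. Therefore

$$
\alpha_k\ge\frac{c\rho_k}{\rho_k+D_k^2}. \tag{3.1}
$$

*Part 2. Summability.* By (2.3),

$$
\alpha_k\rho_k\le\alpha_k\sqrt{R_k}\le C\big(\sqrt{R_k}-\sqrt{R_{k+1}}\big),
$$

so $\sum\alpha_k\rho_k<\infty$. By Lemma 2.1(i),

$$
\|s^{k+1}\|_1\le\|s^k\|_1-\alpha_kD_k+2m\alpha_k\rho_k,
$$

so $\sum\alpha_kD_k<\infty$. Hence $\sum\|z^{k+1}-z^k\|<\infty$, and (3.1) gives $\sum\rho_k<\infty$. In particular, $z^k$ converges to a zero of $H$.

Finally, (2.4) implies $\sqrt{R_{k+1}}\le\sqrt\eta\sqrt{R_k}+\rho_{k+1}$. The nonincreasing sequence $\sqrt{R_k}$ is therefore summable, and so $\rho_k\le\sqrt{R_k}=o(1/k)$. □

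If $m=0$, then $D_k=0$, and (3.1) and (2.3) give at least a geometric rate. The next section shows that one inequality changes this.

## 4. A matching lower bound

**Theorem 4.1.** *Fix any admissible $\delta,\sigma,\beta,\tau,\eta$, any $\nu>2$, and any positive sequence $\omega_k\to0$. Let $n=2$ and $m=1$. There exist a strongly monotone $f$ with a globally Lipschitz Jacobian and a starting point with the following property. For every choice of $\eta_k\in[0,\eta]$, the sequence $\{x^k\}$ converges to a solution $x^*$ with $f_1(x^*)<0$, and*

$$
|f_2(x^k)|\ge\frac1{k(\log k)^\nu}\quad\text{for all large }k,\qquad |f_2(x^k)|\ge\frac{\omega_k}{k}\quad\text{for infinitely many }k .
$$

Write $x=(u,v)$. The example has the form

$$
f(u,v)=(u-b,\ Nv+g(u)). \tag{4.1}
$$

Then $H=(\mu,H_1,H_2,H_3)$, where

$$
H_1=(1+\mu)u-b-s,\qquad H_2=(N+\mu)v+g(u),\qquad H_3=\phi(\mu,s)+\mu s .
$$

The row of (2.1) belonging to $H_1$ gives

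$$
(1+\mu)\Delta u=-H_1+(\mu-\bar\mu)u+\Delta s,\qquad H_1(z+\alpha\Delta z)=(1-\alpha)H_1+\alpha^2\Delta\mu\Delta u. \tag{4.2}
$$

Thus the step sizes and the values of $H_2$ determine the sequence $(\mu_k,u_k,s_k)$. We first prescribe these data, and then construct $g$ and $N$ that produce them.

Let $\kappa:=(\gamma-\gamma^2)/4\le1/16$. Fix an integrable function $\vartheta:[0,\infty)\to(0,1]$ such that $\log\vartheta$ is $\kappa$-Lipschitz. Put

$$
r(t):=\big(e^{-t}\vartheta(t)\big)^{1/2},\qquad a(t):=r(t)/\vartheta(t)^2 .
$$

All difference quotients of $\log a$ lie in $[-1,-1/3]$, and $e^{-t}=o(\vartheta(t))$.

Let $\varepsilon>0$ satisfy $\varepsilon a(0)\le1/2$. Starting from $t_0=0$, let $\alpha_k$ be the largest power of $\delta$ not exceeding $\varepsilon a(t_k)$, and set

$$
t_{k+1}:=t_k-\log(1-\alpha_k),\qquad r_k:=r(t_k),\qquad\vartheta_k:=\vartheta(t_k).
$$

Then $\alpha_k\le t_{k+1}-t_k\le2\alpha_k\le1$, $t_k\to\infty$, and $|r_{k+1}-r_k|\le C\alpha_kr_k$. Comparison with the integrals of $a$ and $\vartheta$ gives

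$$
\sum_k\alpha_k^2\le C\varepsilon,\qquad\sum_k\alpha_k\vartheta_k\le C, \tag{4.3}
$$

with $C$ independent of $\varepsilon$.

Set $b:=2+3\beta$ and $(\mu_0,u_0,s_0):=(\beta,2,-\beta)$, so that $H_1^0=0$ and $H_3^0=-\beta^2$. Recursively, put

$$
w_k:=\|(\mu_k,H_1^k,H_3^k)\|,\qquad\Psi_k:=w_k^2+r_k^2 .
$$

Define $\bar\mu_k$ as in Step 1, and put $\Delta\mu_k:=\bar\mu_k-\mu_k$. Compute $\Delta s_k$ and $\Delta u_k$ from (2.5) and (4.2), and take a step of length $\alpha_k$. Since $\bar\mu_0<\beta$ and $\alpha_k<1$, we always have $\bar\mu_k<\mu_k$.

**Lemma 4.1.** *If $\varepsilon$ is sufficiently small, then:*

(i) $\Psi_{k+1}\le[1-(1-\gamma)\alpha_k]\Psi_k$;

(ii) $w_k\le Ce^{-t_k}$, $\Psi_k\asymp r_k^2$ *and* $s_k\le-c$;

(iii) $\Delta u_k\asymp\vartheta_k$ *and* $\alpha_k(\Delta u_k)^2\asymp r_k$;

(iv) $r_k\asymp\vartheta_k^2/(k+1)$ *and* $t_k\le C\log(k+2)$.

**Proof.** In (i) and (ii), the constants are independent of $\varepsilon$.

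(i) We use induction, so we may assume $\Psi_k\le\Psi_0$. Since $|s_k|\le\beta$, the numbers $u_k,\Delta u_k,\Delta s_k$ are bounded. By (4.2) and Lemma 2.1(ii), a step of any length $\alpha\in[0,1]$ changes $H_i^k$ into

$$
(1-\alpha)H_i^k+O(\alpha^2\mu_k),\qquad i=1,3. \tag{4.4}
$$

We also have $\bar\mu_k^2\le\gamma^2\Psi_k$ and

$$
r_{k+1}^2\le(1-\alpha_k)^{1-\kappa}r_k^2\le[1-(1-\kappa)\alpha_k]r_k^2 .
$$

By convexity of the square,

$$
\Psi_{k+1}\le[1-\alpha_k(1-\gamma^2-\kappa-C\alpha_k^2)]\Psi_k .
$$

This proves (i) once $C\alpha_k^2\le\kappa$.

(ii) Since $\bar\mu_k\le w_k^2+r_k^2$, (4.4) gives

$$
w_{k+1}\le(1-\alpha_k+C\alpha_k^2)w_k+\alpha_k(w_k^2+r_k^2).
$$

Hence

$$
e^{t_{k+1}}w_{k+1}\le(1+C\alpha_k^2+2\alpha_kw_k)\,e^{t_k}w_k+2\alpha_k\vartheta_k .
$$

By (i) and telescoping, $\sum\alpha_kw_k\le\sum\alpha_k\sqrt{\Psi_k}\le C$. Together with (4.3), this shows that $e^{t_k}w_k$ is bounded. Consequently $w_k=o(r_k)$ and $\Psi_k\asymp r_k^2$.

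Now (4.3) and (4.4) give $e^{t_k}H_3^k=-\beta^2+O(\varepsilon)\le-\beta^2/2$. Since $\mu_ks_k\le H_3^k$ and $\mu_k\le Ce^{-t_k}$, we obtain $s_k\le-c$. From now on $\varepsilon$ is fixed.

(iii) We first show that $\Delta s_k\ge-(\mu_k-\bar\mu_k)$. If $s_k\le-\mu_k$, then $\Delta s_k>0$. Otherwise the claim follows from (2.5), because $H_3^k<0$ and $\phi_\mu,\phi_s\ge0$. Induction in (4.2) now gives $H_1^k\le0$, $u_k\ge2$ and $\Delta u_k>0$ for every $k$.

We have $\beta e^{-t_k}\le\mu_k\le Ce^{-t_k}$. For large $k$ we also have $s_k<-\mu_k$ and $\Psi_k<1$, so

$$
\Delta s_k=|s_k|\gamma\Psi_k/\mu_k\asymp\vartheta_k .
$$

The other two terms in the formula for $\Delta u_k$ are $O(e^{-t_k})=o(\vartheta_k)$. Thus $\Delta u_k\asymp\vartheta_k$. The second assertion follows from $\alpha_k\asymp a(t_k)$.

(iv) We have

$$
\frac1{a(t_{k+1})}-\frac1{a(t_k)}\asymp\frac{\alpha_k}{a(t_k)}\asymp1 .
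$$

Hence $a(t_k)\asymp1/(k+1)$. Both assertions follow, since $r=a\vartheta^2$ and $a(t)\le a(0)e^{-t/3}$. □

**Proof of Theorem 4.1.** We use parameters $M,N\ge1$ and $\xi\in(0,1)$. In Parts 1 and 2, the constants $c,C$ do not depend on them.

*Part 1. Construction of $g$.* Put

$$
v_k:=\frac{r_k-Mu_k^2}{N+\mu_k},\qquad\Delta v_k:=\frac{v_{k+1}-v_k}{\alpha_k}.
$$

Both $r_k$ and $\mu_k$ are $O(\Delta u_k)$, so $|\Delta v_k|\le CM\Delta u_k/N$. The quadratic polynomial

$$
P_k(\alpha):=(N+\mu_k+\alpha\Delta\mu_k)(v_k+\alpha\Delta v_k)+M(u_k+\alpha\Delta u_k)^2
$$

has leading coefficient $A_k=M(\Delta u_k)^2+\Delta\mu_k\Delta v_k$. For all sufficiently large $N$,

$$
\tfrac12M(\Delta u_k)^2\le A_k\le2M(\Delta u_k)^2 .
$$

Since $P_k(0)=r_k$ and $P_k(\alpha_k)=r_{k+1}$,

$$
P_k(\alpha)=r_k+\frac{\alpha}{\alpha_k}(r_{k+1}-r_k)+A_k\alpha(\alpha-\alpha_k). \tag{4.5}
$$

Define

$$
\ell_k:=u_{k+1}-u_k,\qquad d_k:=-\frac{r_k+P_k'(0)}{\Delta u_k}.
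$$

By (4.5) and Lemma 4.1(iii), $|d_k|\le CM\ell_k$. Moreover, $\ell_k\asymp(e^{-t_k}/\vartheta_k)^{1/2}$, and the right-hand side decreases to zero. Thus $\ell_j\le C\ell_k$ for $j\ge k$. For small $\xi$, the intervals $[u_k-\xi\ell_k,u_k+\xi\ell_k]$ are therefore disjoint.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to $1$ near $0$. Let $G$ be a smooth function with bounded $G'$ and $G''$ that equals $u^2$ on a bounded interval containing all $u_k+\alpha\Delta u_k$, $0\le\alpha\le1$. Set

$$
g(u):=MG(u)+\sum_{k=0}^\infty d_k(u-u_k)\,\chi\Big(\frac{u-u_k}{\xi\ell_k}\Big).
$$

The $k$th summand and its first two derivatives are bounded by $CM\xi\ell_k^2$, $CM\ell_k$ and $CM/\xi$, respectively. The supports are disjoint, so $g$ is $C^1$, $g'$ is Lipschitz, and $|g'|\le CM$.

Let $z^k:=(\mu_k,u_k,v_k,s_k)$. Since $g(u_k)=Mu_k^2$, we have $H_2(z^k)=r_k$ and $\Psi(z^k)=\Psi_k$. The derivative of $H_2$ at $z^k$ in the direction $\Delta z^k:=(\Delta\mu_k,\Delta u_k,\Delta v_k,\Delta s_k)$ is

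$$
P_k'(0)+d_k\Delta u_k=-r_k .
$$

Hence $\Delta z^k$ solves (2.1).

*Part 2. The line search selects $\alpha_k$.* Define $R_k$ by Step 3. Since $\Psi_k$ decreases, $R_k\ge\Psi_k$ and (2.4) holds. By Lemma 4.1(i), $\alpha_k$ satisfies (2.2).

We next bound $R_k-\Psi_k$. Put $y_k:=a(t_k)r_k^2$. By (4.4) and Lemma 4.1(ii), $\Psi_k-\Psi_{k+1}\le Cy_k$. Thus (2.4) gives

$$
R_{k+1}-\Psi_{k+1}\le\eta(R_k-\Psi_k)+Cy_k .
$$

Since $y_{k+1}/y_k\to1$ and $\eta<1$, it follows that

$$
R_k-\Psi_k\le C\alpha_kr_k^2, \tag{4.6}
$$

uniformly over the choices of $\eta_k$.

Now let $\alpha_k/\delta\le\alpha\le1$. The point $u_k+\alpha\Delta u_k$ can lie in the support of the $j$th summand only if $j\ge k$. So the sum in $g$ has absolute value at most $CM\xi\ell_k^2$ there. By (4.5),

$$
H_2(z^k+\alpha\Delta z^k)\ge r_k-C\alpha r_k+\Big(\frac{1-\delta}2-C\xi\Big)M\alpha^2(\Delta u_k)^2 .
$$

Fix $\xi$ so small that the bracket is at least $(1-\delta)/4$. By Lemma 4.1(iii), the right-hand side is at least $r_k[1+(cM-C)\alpha]$. By (4.4), the sum of the squares of the other components of $H$ decreases by at most $C\alpha r_k^2$. For large $M$, (4.6) therefore gives

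$$
\Psi(z^k+\alpha\Delta z^k)\ge\Psi_k+(cM-C)\alpha r_k^2>R_k .
$$

Thus all longer steps are rejected, and Algorithm 2.1 generates $\{z^k\}$.

Fix such an $M$. The bound on $|g'|$ does not depend on $N$, so we can choose $N\ge1+\sup|g'|^2$. Then $d^{\mathrm T}f'(x)d\ge\|d\|^2/2$ for all $x$ and $d$, so $f$ is strongly monotone. By Theorem 3.1, $x^k$ converges to a solution $x^*$, and $f_1(x^*)=\lim s_k<0$.

*Part 3. Choice of $\vartheta$.* We have $f_2(x^k)=r_k-\mu_kv_k$ and $\mu_k=o(r_k)$. By Lemma 4.1(iv),

$$
f_2(x^k)\ge c\,\vartheta(t_k)^2/k\quad\text{for all large }k. \tag{4.7}
$$

Choose $\lambda\in(1,\nu/2)$. Choose $T_j\uparrow\infty$ such that $\omega_k\le5^{-j}$ for all $k\ge T_j$. The function

$$
\vartheta(t):=\frac12\Big(1+\frac{\kappa t}{\lambda}\Big)^{-\lambda}+\frac12\sum_{j=1}^\infty2^{-j}e^{-\kappa|t-T_j|}
$$

has the required properties. Its first term, together with (4.7) and $t_k\le C\log(k+2)$, gives the first lower bound.

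Let $k_j$ be the first index with $t_{k_j}\ge T_j$. Then $k_j\ge T_j$ and $\vartheta(t_{k_j})\ge c2^{-j}$. For large $j$, we obtain $k_jf_2(x^{k_j})\ge c4^{-j}>\omega_{k_j}$. This is the second lower bound. □

## 5. Further discussion: a quadratic example

The function in Theorem 4.1 is fitted to one sequence of iterates. We now show that slow convergence needs neither such a fit nor a lack of smoothness.

**Example 5.1.** Consider (1.1) with $x=(u,v)$, $b\ge1$ and

$$
f_1(x):=u-b\le0,\qquad f_2(x):=v+u^2=0 .
$$

This system has the form (4.1) and satisfies Assumption 3.1. The undamped Newton method solves $f(x)=0$ in two steps from any point.

**Theorem 5.1.** *Fix $\delta,\sigma,\tau,\eta$. In each of the following cases there are $b\ge1$ and $\beta_0>0$ such that, for every $\beta\in(0,\beta_0]$, the conclusion holds for Example 5.1 on a nonempty open set of starting points $(x^0,s^0)$.*

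(i) *Suppose that $3\delta+\eta<1$, and let $j$ be any sufficiently large integer. Then, for all $k$,*

$$
\alpha_k\in\{\delta^j,\delta^{j+1}\}\quad\text{and}\quad |f_2(x^k)|\ge c(1-\delta^j)^k .
$$

(ii) *Put $\lambda_*:=1-\sigma$. Suppose that $\eta=0$, $3\delta\lambda_*>1$ and*

$$
p:=\frac{2}{3\log(1/\delta)}\log\frac{3\lambda_*-1}{3\delta\lambda_*-1}-1>1 ,
$$

*and let $\zeta>0$. Then $k^{-p-\zeta}\le|f_2(x^k)|\le k^{-p+\zeta}$ for all large $k$.*

In (ii), $p\to\infty$ as $\delta\downarrow1/(3\lambda_*)$, and $p\to(1-\lambda_*)/(3\lambda_*-1)<1$ as $\delta\uparrow1$. Hence every $p>1$ occurs. For instance, $\sigma=10^{-4}$ and $\delta=0.35$ give $p\approx1.34$.

For an iterate of Algorithm 2.1, write

$$
r:=H_2,\qquad q:=\frac{\gamma r^2}{\mu},\qquad B:=\frac{s^2q^2}{r}=\frac{\gamma^2s^2r^3}{\mu^2}.
$$

Call the iterate *$\varepsilon$-admissible* if $b/2\le-s\le2b$, $|H_1|\le b\mu$, $0<r\le1/2$, and

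$$
\max\Big\{\gamma,\ q,\ \frac\mu q,\ \frac{b^2\mu}r,\ \frac1B,\ \Big|\frac{\bar\mu}{\gamma r^2}-1\Big|\Big\}\le\varepsilon. \tag{5.1}
$$

In the two proofs below, constants depend only on $\delta,\sigma,\eta$, and $\varepsilon$ is sufficiently small.

**Lemma 5.1.** *At an $\varepsilon$-admissible iterate, $\Psi=r^2(1+O(\varepsilon^2))$ and $f_2(x)=r(1+O(\varepsilon))$. For $\alpha\in(0,1]$ and $\lambda:=\alpha B$,*

$$
\Psi(z+\alpha\Delta z)-\Psi(z)\ge2\alpha r^2[(1-C\varepsilon)\lambda-1-C\varepsilon]. \tag{5.2}
$$

*If $\lambda\le1/\delta$, then also*

$$
\Psi(z+\alpha\Delta z)-\Psi(z)=2\alpha r^2[\lambda-1+O(\varepsilon)], \tag{5.3}
$$

*and the values after the step, marked by $+$, satisfy $|H_1^+|\le b\mu^+$, $r^+\ge(1-\alpha)r$, and*

$$
\begin{aligned}
\log(r^+/r)&=\alpha[\lambda-1+O(\varepsilon)],&\log(\mu^+/\mu)&=\alpha[-1+O(\varepsilon)],\\
\log(s^+/s)&=O(\alpha q),&\log(B^+/B)&=\alpha[3\lambda-1+O(\varepsilon)].
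\end{aligned} \tag{5.4}
$$

**Proof.** We have $s<-\mu$, so $\Delta s=-sq(1+O(\varepsilon))$, and $\phi$ vanishes along the whole step. The bounds on $H_1$, $s$ and $r$ give $u=O(b)$ and $v=O(b^2)$. By (4.2),

$$
\Delta u=-sq(1+O(\varepsilon)).
$$

The equation $(1+\mu)\Delta v=-r-v\Delta\mu-2u\Delta u$ gives $\Delta v=O(b^2q)$. Hence $\Delta\mu\Delta v=O(\varepsilon b^2q^2)$, and

$$
r^+=(1-\alpha)r+\alpha^2\big[(\Delta u)^2+\Delta\mu\Delta v\big]=r\big[1-\alpha+\alpha\lambda(1+O(\varepsilon))\big].
$$

The other three components of $H$ are $O(b\mu)=O(\varepsilon r)$, and they change by $O(\alpha\varepsilon r)$. Also $f_2=r-\mu v$. This proves the first two assertions and (5.2).

If $\lambda\le1/\delta$, then $\alpha=O(\varepsilon)$, and (5.3) and (5.4) follow. The last formula in (5.4) follows from the other three and the definition of $B$. Finally, (4.2) gives

$$
|H_1^+|\le(1-\alpha)b\mu+C\alpha^2b\bar\mu\le b\mu^+ . \qquad\square
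$$

**Proof of Theorem 5.1.** In case (i), put $h:=\delta^j$, where $j$ is so large that $h\le\varepsilon^2$, and put $\hat B:=1/(2h)$. In case (ii), put $\hat B:=2/\varepsilon$. Define $b$ by $\tau^2b^2\varepsilon^3=\hat B$.

At the starting point

$$
u_0=0,\qquad v_0=\varepsilon/(1+\beta),\qquad s_0=-b,
$$

we have $H_1=0$, $r_0=\varepsilon$, $q_0=\tau\varepsilon^2$ and $B_0=\hat B$. For small $\beta$, this point and all points in a small neighborhood of it are $\varepsilon$-admissible. We start anywhere in that neighborhood and show by induction that all iterates are $\varepsilon$-admissible.

Suppose that $z^0,\dots,z^k$ are $\varepsilon$-admissible, and put $t_i:=\alpha_0+\dots+\alpha_{i-1}$. In each case we shall show that $c\le\alpha_iB_i\le1/\delta$ for $i\le k$, and that for $i\le k+1$,

$$
B_i\ge1/\varepsilon,\qquad r_i\le C\varepsilon,\qquad q_i\le C\varepsilon^2e^{-ct_i},\qquad R_i-\Psi_i\le C\varepsilon^2r_i^2. \tag{5.5}
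$$

These facts complete the induction. Indeed, by (5.4), the ratios $\mu/r$ and $\mu/q=\mu^2/(\gamma r^2)$ decrease, and the total change of $\log|s|$ is $O(\sum\alpha_iq_i)=O(\varepsilon^2)$. The bound on $H_1$ is preserved by Lemma 5.1. Thus $\Psi_{k+1}=r_{k+1}^2(1+O(\varepsilon^2))$. Moreover,

$$
\Psi_i\ge(1-C\varepsilon^2)R_i\ge(1-C\varepsilon^2)\Psi_{k+1}\qquad(i\le k+1),
$$

which gives the last condition in (5.1).

*Case (i).* Choose constants

$$
\frac1{1-\eta}<\lambda_1<\lambda_2<\lambda_3<\frac1{3\delta}.
$$

We claim that every step from an admissible iterate preserves the conditions

$$
\tfrac25\le hB\le\lambda_3,\qquad R-\Psi\le2h(\lambda_1-1)r^2, \tag{5.6}
$$

which hold initially.

By (5.2) and (5.6), a step $\alpha\ge h$ is rejected if $\alpha B\ge\lambda_2$. In particular, every $\alpha\ge h/\delta$ is rejected. By (5.3) and $\sigma<1/2$, a step satisfies (2.2) if $\alpha B\le1/2$. In particular, $\delta h$ satisfies (2.2). So the selected step is $h$ or $\delta h$. Now (5.4) gives the following.

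- If $hB\le1/2$, the step is $h$. Since $3hB-1\ge1/5$, $B$ increases.
- If $hB\ge\lambda_2$, the step is $\delta h$. Since $3\delta\lambda_3-1<0$, $B$ decreases.
- In every case, $\log B$ changes by $O(h)$.

Hence the first condition in (5.6) is preserved. By (2.4) and (5.3),

$$
R^+-\Psi^+\le2h\eta\lambda_1(1+O(\varepsilon))(r^+)^2 .
$$

Since $\eta\lambda_1<\lambda_1-1$, the second condition is preserved too.

As $B_i\asymp B_0$ and $|s_i|\asymp b$, the definition of $B$ gives

$$
r_i\asymp r_0(\mu_i/\mu_0)^{2/3},\qquad q_i\asymp q_0(\mu_i/\mu_0)^{1/3}.
$$

Together with $\mu_i\le\mu_0e^{-t_i/2}$ and (5.6), this proves (5.5). Finally, $r_{k+1}\ge(1-h)r_k$, and (i) follows.

*Case (ii).* Here $R_i=\Psi_i$. By (5.2) and (5.3), a step is rejected if $\alpha B\ge\lambda_*+C\varepsilon$, and it satisfies (2.2) if $\alpha B\le\lambda_*-C\varepsilon$. Thus

$$
\delta\lambda_*-C\varepsilon\le\alpha_iB_i\le\lambda_*+C\varepsilon .
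$$

Put $y_i:=\log B_i$ and $F(\lambda):=(\lambda-1)/(3\lambda-1)$. Since $3\delta\lambda_*>1$, (5.4) gives

$$
y_{i+1}-y_i\asymp\alpha_i\asymp1/B_i,\qquad\log(r_{i+1}/r_i)=[F(\alpha_iB_i)+O(\varepsilon)](y_{i+1}-y_i). \tag{5.7}
$$

In particular, $B_i$ increases, $B_i\asymp B_0+i$, and $y_i-y_0\asymp t_i$.

Let $\Lambda(y)$ be the unique number in $(\delta\lambda_*,\lambda_*]$ of the form $\delta^le^y$ with $l$ an integer. Then $\alpha_iB_i=\Lambda(y_i)$ unless $y_i$ is within $O(\varepsilon)$ of a jump of $\Lambda$. The function $F\circ\Lambda$ has period $\log(1/\delta)$, has one jump per period, and is Lipschitz between jumps. Its mean is

$$
\frac1{\log(1/\delta)}\int_{\delta\lambda_*}^{\lambda_*}\Big(\frac1\lambda-\frac2{3\lambda-1}\Big)\,d\lambda=-p .
$$

Summing (5.7) gives a Riemann sum of mesh $O(\varepsilon)$ for this function. The error, including the contribution of the points near the jumps, is $O(\varepsilon)$ per period. Therefore

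$$
\log(r_i/r_0)=[-p+O(\varepsilon)](y_i-y_0)+O(1). \tag{5.8}
$$

Since $p>1$ and $q_i=(B_ir_i)^{1/2}/|s_i|$, this proves (5.5). Finally, (5.8) and $B_k\asymp B_0+k$ give (ii) when $\varepsilon$ is small relative to $\zeta$. □

## 6. Some final remarks

Under Assumption 3.1, the residual of Algorithm 2.1 is $o(1/k)$, and no choice of its parameters gives a better guarantee. In particular, nonmonotonicity does not improve the worst-case rate. Nor can the generalized Jacobian hypothesis of [4] be replaced by nonsingularity of $f'(x^*)$, or even by strong monotonicity of $f$, while keeping superlinear convergence.

The lower bounds concern this algorithm and not the intrinsic difficulty of (1.1), and they use a system with both an equality and an inequality. Theorem 4.1 covers all parameters. Theorem 5.1(i) covers the values $\delta=0.3$ and $\eta\in\{0,0.01\}$ used in the experiments of [4], but it requires a small $\beta$, whereas those experiments take $\beta=1$. We do not know whether a larger weight, such as the value $\eta_k=0.8$ also used there, excludes slow convergence from open sets of starting points on quadratic systems.
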